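# Sharp Entropy and Minimax Exponents for Picard-Type Operator Learning with Gaussian Initial Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Picard-type neural operator learns the solution operator of $\partial_tu-\Delta u=F(u)$ by training one scalar network in place of the unknown Lipschitz function $F$. Existing bounds measure the difficulty of this task by the complexity of $F$. We show that, for Gaussian initial data on the $d$-dimensional torus and short times, the operator is much simpler than its nonlinearity, by an amount that increases with $d$. In the norm of the population risk, the map from $F$ to the solution operator is smoothing of every order below $\kappa_d$ and of no order above it, where $\kappa_1=1$, $\kappa_2=3/2$, $\kappa_3=7/4$, and $\kappa_d=2$ for $d\ge4$. This determines the exponents of the metric entropy, the necessary network width, and the minimax risk. For $n$ noisy trajectories, the minimax squared risk is $n^{-4/5}$, $n^{-5/6}$, $n^{-11/13}$, and $n^{-6/7}$ in the four cases, up to factors $n^{o(1)}$. Least squares over Picard-type Fourier neural operators attains these rates.

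## 1 Introduction

Operator learning builds surrogate solvers for partial differential equations (PDEs) from sampled solutions. When the equation is known up to a scalar function, this structure can be built into the model. Taniguchi and Sonoda [17] do so for the nonlinear heat equation on the torus with an unknown Lipschitz nonlinearity $F$. Their Picard-type Fourier neural operator (FNO) repeats the Duhamel map, with one trainable ReLU network in place of $F$.

Their analysis uses the inequality $\|\mathcal G_F-\mathcal G_{\tilde F}\|\le C\|F-\tilde F\|_{L^\infty}$ for the solution operators. The operator class then inherits the entropy bound $\varepsilon^{-1}$ of Lipschitz functions on an interval, and a network with $H$ affine pieces reaches squared risk $H^{-2}$. They derive the rate $n^{-1/2}$ from exact data. With noise, the same entropy bound and standard localization give $n^{-2/3}$.

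This paper asks whether the operator class is really as large as the class of nonlinearities. An oscillation in $F$ is composed with a spatially varying solution and then integrated against the heat kernel, so it should partly cancel. The cancellation fails where the solution is nearly flat. The answer therefore depends on the behavior of a random nonlinear solution near its critical points. We find that it is governed by

$$
\kappa_d:=\min\Big\{\frac{d+1}{2},\ 1+\frac d4,\ 2\Big\}.
$$

Our contributions are the following. First, we prove that the risk is controlled by the negative Sobolev norm $\|F-\tilde F\|_{H^{-s}}$ for every $s<\kappa_d$, uniformly over all Lipschitz pairs, and that this fails for $s>\kappa_d$. Second, we determine the entropy exponent of the operator class. Third, we determine the width that a Picard-type FNO needs. Finally, we determine the minimax exponent under noise and show that least squares over the FNO class attains it. The last four columns below are sharp up to $o(1)$ in the exponent.

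| | bound via $\Vert F-\tilde F\Vert_\infty$ | $d=1$ | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|---|---|
| smoothing order | $0$ | $1$ | $3/2$ | $7/4$ | $2$ |
| metric entropy | $\varepsilon^{-1}$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-2/5}$ | $\varepsilon^{-4/11}$ | $\varepsilon^{-1/3}$ |
| risk with $H$ pieces | $H^{-2}$ | $H^{-4}$ | $H^{-5}$ | $H^{-11/2}$ | $H^{-6}$ |
| risk from $n$ noisy samples | $n^{-2/3}$ | $n^{-4/5}$ | $n^{-5/6}$ | $n^{-11/13}$ | $n^{-6/7}$ |

## 2 Related Work

The closest work is [17], which builds on the Picard-aligned approximation theory of Furuya, Taniguchi and Okuda [9]. Learning bounds based on time stepping and spectral schemes appear in [8, 7]. Schaeffer [16] approximates equations with $C^r$ nonlinearities to accuracy $\eta$ using about $\eta^{-1/r}$ parameters for the nonlinearity. For gradient-free nonlinearities he proves the lower bound $\eta^{-1/(r+1)}$ under continuous parameter selection. His results concern a strong norm of the trajectory, whereas ours concern the population risk. Recovery of $F$ itself is studied in [13] and, for stochastic PDEs, in [11, 1].

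Nickl, van de Geer and Wang [15] showed that a forward estimate in a negative Sobolev norm improves prediction rates, and they verified such estimates for spatial coefficients of elliptic equations. We follow this principle. The new difficulty is the forward estimate, because here the unknown function is composed with the solution.

The proof draws on several ideas from analysis. Averaging a function along a path can regularize it [6]. The gain $(d+1)/2$ is that of Hörmander's estimate [12] for smooth nondegenerate phases in $d+1$ variables. Averaging over a transversal parameter underlies velocity averaging [10] and the projection theorems of Peres and Schlag [14]. Since $F$ is only Lipschitz, our phase lacks the smoothness needed for repeated integration by parts. We use induction on scales, in the spirit of [2], together with a pointwise regularity estimate of Calderón–Zygmund type [5]. We are not aware of an earlier appearance of the exponents $\kappa_d$ in this problem.

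## 3 Problem Setting

### 3.1 Target Operator Class

Let $\mathbb T^d=\mathbb R^d/(2\pi\mathbb Z)^d$, $Q_T=\mathbb T^d\times(0,T)$, and $z=(x,t)$. Put $Su_0(t)=e^{t\Delta}u_0$ and $\mathcal Kf(t)=\int_0^te^{(t-t')\Delta}f(t')\,dt'$. We consider

$$
u=Su_0+\mathcal K[F(u)],\qquad F\in\mathcal F:=\{F:[-M,M]\to\mathbb R:\ F(0)=0,\ \operatorname{Lip}(F)\le L\}. \tag{P}
$$

**Assumption 3.1 (Local time).** The constants $R,M,L,T>0$ satisfy

$$
R+TLM\le M,\qquad TL\le\delta<1,\qquad T\le1,\qquad L\sqrt T\le c_d,
$$

where $c_d\in(0,1/3]$ depends only on $d$ and is fixed in Lemma A.6.

The first two conditions are those of [17]. They give a unique solution $\mathcal G_F(u_0)$ bounded by $M$ whenever $\|u_0\|_\infty\le R$. For any $R<M$ and any $L$, all four hold once $T$ is small.

### 3.2 Initial Data Distribution

Fix $s_0>d/2$. Let $U_0$ be a closed ball about $0$ in $H^{s_0}(\mathbb T^d)$ on which $\|u_0\|_\infty\le R$. Let

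$$
\mathcal V:=\operatorname{span}\{1,\ \cos x_i,\ \sin x_i:\ 1\le i\le d\},
$$

and write $|h|$ for the $L^2$ norm on $\mathcal V$.

**Assumption 3.2 (Gaussian data).** The law $\Pi$ of $u_0$ is obtained by conditioning on $U_0$ a centered Gaussian measure on $H^{s_0}(\mathbb T^d)$ whose Cameron–Martin space contains $\mathcal V$.

This is the example of [17, Remark 3.3] with a nondegeneracy condition. For a stationary field, it asks that the $2d+1$ lowest Fourier modes have positive variance. Before conditioning, we can write

$$
u_0=h+v, \tag{3.1}
$$

where $h$ is a nondegenerate Gaussian vector in $\mathcal V$ and $v$ is an independent centered Gaussian element of $H^{s_0}$. Every ball about $0$ has positive probability for $v$. See [3] for these facts. Both assumptions are in force throughout.

### 3.3 Population and Empirical Risks

Let $\mu$ be the uniform distribution on $Q_T$. Define

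$$
\|\Gamma\|_\Pi^2:=\mathbb E_{u_0\sim\Pi,\,z\sim\mu}|\Gamma(u_0)(z)|^2,\qquad \mathcal L_F[\Gamma]:=\|\Gamma-\mathcal G_F\|_\Pi^2 .
$$

Fix $q\ge1$ and $\sigma>0$. The sample consists of $n$ independent blocks $(u_{0,i},z_{i,1},\dots,z_{i,q})\sim\Pi\otimes\mu^{\otimes q}$ with labels

$$
Y_{i,j}=\mathcal G_F(u_{0,i})(z_{i,j})+\sigma e_{i,j},
$$

where the $e_{i,j}$ are standard normal variables, independent of each other and of the blocks. The empirical risk is $\widehat{\mathcal L}[\Gamma]=(nq)^{-1}\sum_{i,j}|\Gamma(u_{0,i})(z_{i,j})-Y_{i,j}|^2$.

We write $\kappa=\kappa_d$. Constants $C,c$ may depend on the fixed parameters, on $\Pi$, and on the exponents in a statement, but never on $F$. Constants $C_d$ depend only on $d$.

## 4 Smoothing and Metric Entropy

For $F,\tilde F\in\mathcal F$, we extend $F-\tilde F$ by zero outside $[-M,M]$.

**Theorem 4.1 (Smoothing order).**

(i) For every $0\le s<\kappa$ there is $C$ such that, for all $F,\tilde F\in\mathcal F$,
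$$
\|\mathcal G_F-\mathcal G_{\tilde F}\|_\Pi\le C\|F-\tilde F\|_{H^{-s}(\mathbb R)} .
$$

(ii) For $s>\kappa$ there is no such constant, even if $\tilde F=0$ and $F$ is smooth.

The proof begins with the Picard contraction. For $u=\mathcal G_F(u_0)$ and $\tilde u=\mathcal G_{\tilde F}(u_0)$ we have

$$
\tilde u-u=\mathcal K[(\tilde F-F)(u)]+\mathcal K[\tilde F(\tilde u)-\tilde F(u)].
$$

Since $\mathcal K$ has norm at most $T$ on $L^2(Q_T)$,

$$
\frac{\|\mathcal K[(\tilde F-F)\circ\mathcal G_F]\|_\Pi}{1+\delta}\le\|\mathcal G_F-\mathcal G_{\tilde F}\|_\Pi\le\frac{\|\mathcal K[(\tilde F-F)\circ\mathcal G_F]\|_\Pi}{1-\delta}. \tag{4.1}
$$

The value of $\kappa$ can now be explained. If $g$ oscillates at frequency $k$, then $g(u)$ has local space-time frequency $(\eta,\tau)\approx k(\nabla u,\partial_tu)$. The randomness of the data spreads this frequency over a ball of radius $k$. The average of $|\eta|^{-\alpha}|\tau|^{-\beta}$ over that ball is of order $k^{-\alpha-\beta}$ when $\alpha<d$ and $\beta<1$. The heat operator supplies this weight when $\alpha+2\beta\le4$. Accordingly,

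$$
2\kappa=\max\{\alpha+\beta:\ 0\le\alpha\le d,\ \ 0\le\beta\le1,\ \ \alpha+2\beta\le4\}. \tag{4.2}
$$

Appendix A proves (i), and Appendix B proves (ii).

**Theorem 4.2 (Metric entropy).** Let $\mathcal N(\varepsilon)$ be the covering number of $\{\mathcal G_F:F\in\mathcal F\}$ in $\|\cdot\|_\Pi$. As $\varepsilon\to0$,
$$
\log\mathcal N(\varepsilon)=\varepsilon^{-\frac1{1+\kappa}+o(1)}.
$$

The proof is in Appendix C.

**Remark 4.3 (Role of the data).** Some condition on $\Pi$ is necessary. Suppose that $u_0$ is a uniformly distributed constant in a small interval $[0,a]$. Divide this interval into $m$ cells, and let $F$ be $\pm L$ times the distance to the grid, with one sign for each cell. Solutions stay in their cells. Those that start in a middle third move by at least $ct/m$ in the direction of the sign. Sign patterns that differ in $m/8$ cells are therefore $c/m$ apart, and the entropy has order $\varepsilon^{-1}$.

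## 5 Width of Picard-Type Fourier Neural Operators

Let $P_N$ be the tensor-product Fejér mean of order $N$. For $\rho\in\mathcal F$, the Picard-type FNO of [17] is $\Gamma_{N,\ell,\rho}(u_0):=u^{(\ell)}$, where

$$
u^{(0)}=0,\qquad u^{(j+1)}=P_NSu_0+P_N\mathcal K[\rho(u^{(j)})].
$$

Let $\mathcal F_H$ consist of the piecewise affine $\rho\in\mathcal F$ with at most $H$ pieces. These are ReLU networks with one hidden layer of width at most $H$. Conversely, a network of this form has at most $H+1$ pieces.

Fix $0<\gamma_0<\min\{s_0-d/2,1\}$. We use the following estimate from [17, Lemma 4.1 and Appendix F.3]:

$$
\sup_{\rho\in\mathcal F}\ \sup_{u_0\in U_0}\|\Gamma_{N,\ell,\rho}(u_0)-\mathcal G_\rho(u_0)\|_{L^\infty(Q_T)}\le C(N^{-\gamma_0}+\delta^\ell). \tag{5.1}
$$

**Theorem 5.1 (Optimal width).** For every $0\le s<\kappa$ and all $H,N,\ell\ge1$,
$$
\sup_{F\in\mathcal F}\ \inf_{\rho\in\mathcal F_H}\mathcal L_F[\Gamma_{N,\ell,\rho}]\le C\big(H^{-2-2s}+N^{-2\gamma_0}+\delta^{2\ell}\big). \tag{5.2}
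$$
Moreover, as $H\to\infty$,
$$
\inf_{N,\ell}\ \sup_{F\in\mathcal F}\ \inf_{\rho\in\mathcal F_H}\mathcal L_F[\Gamma_{N,\ell,\rho}]=H^{-2-2\kappa+o(1)}. \tag{5.3}
$$

The network in the proof matches three moments of $F'$ on each cell of a grid, while keeping the Lipschitz constant $L$. See Appendix C.

## 6 Generalization Error Bounds

**Theorem 6.1 (Minimax rate).** As $n\to\infty$,
$$
\inf_{\widehat\Gamma}\ \sup_{F\in\mathcal F}\mathbb E\,\mathcal L_F[\widehat\Gamma]=n^{-\frac{2+2\kappa}{3+2\kappa}+o(1)},
$$
where the infimum is over all estimators. The rate is attained by a minimizer of $\widehat{\mathcal L}$ over $\{\Gamma_{N,\ell,\rho}:\rho\in\mathcal F_H\}$ with
$$
H=\lceil n^{1/(3+2\kappa)}\rceil,\qquad \ell\ge\frac{\log n}{|\log\delta|},\qquad N\ge n^{1/\gamma_0}.
$$

The upper bound combines Theorem 5.1 with Bernstein's inequality. The lower bound applies Fano's inequality to the packing of Appendix B. The details are in Appendix D.

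**Remark 6.2 (Equation identification).** The same packing shows that every estimator of $F$ itself has worst-case mean integrated squared error at least $n^{-2/(3+2\kappa)-o(1)}$. For $d\ge4$, the operator is learned at rate $n^{-6/7}$, while $F$ cannot be learned faster than $n^{-2/7}$, up to factors $n^{o(1)}$.

## 7 Conclusion

Under Gaussian initial data, the population risk sees the nonlinearity only through a negative Sobolev norm. The critical order rises from $1$ to $2$ as the dimension rises from one to four. It fixes the exponents of the entropy, the network width, and the minimax risk, and the Picard-type FNO attains the minimax exponent at logarithmic depth.

## Limitations

Assumption 3.1 can require a shorter time than contraction alone. The results determine exponents for fixed $d$, and leave open the logarithmic factors and the endpoint $s=\kappa$. The width lower bound counts affine pieces, so it is not a parameter bound for deep scalar networks. The data in [17] are exact. Our upper bound also holds for $\sigma=0$, but our minimax lower bound needs $\sigma>0$. We do not analyze the cost of computing the empirical minimizer.

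## Appendix A. The Smoothing Estimate: Proof of Theorem 4.1(i)

Fix $0\le s<\kappa$. By (4.2), we can choose $\alpha\in[0,d)$, $\beta\in[0,1)$, and $\theta\in(1,2)$ with

$$
\alpha+\beta>2s,\qquad \alpha+2\beta<2\theta .
$$

We regard functions on $Q_T$ as periodic functions on the strip $\Sigma=\mathbb R^d\times[0,T]$. The spatial gradient is $\nabla$, and the space-time gradient is $\nabla_z$. On a product of intervals, define the parabolic Hölder norm

$$
\|m\|_{C^\theta}:=\sup|m|+\sup|\nabla m|+\sup\frac{|\nabla m(x,t)-\nabla m(x',t)|}{|x-x'|^{\theta-1}}+\sup\frac{|m(x,t)-m(x,t')|}{|t-t'|^{\theta/2}} .
$$

This norm is submultiplicative up to a constant.

Let $F:\mathbb R\to\mathbb R$ be $L$-Lipschitz, and fix $v\in C(\mathbb T^d)$. For $h\in\mathcal V$, let $u_h$ be the mild solution with initial datum $v+h$. In this appendix, $\mathbb E$ is the expectation over $h$ with density proportional to $e^{-|h|}$. No constant depends on $F$ or $v$.

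**Proposition A.1.** For every $g\in L^2(\mathbb R)$ and every measurable family of periodic functions $m_h$ with $\|m_h\|_{C^\theta(\Sigma)}\le1$,
$$
\mathbb E\,\|\mathcal K[m_h\,g(u_h)]\|_{L^2(Q_T)}^2\le C\|g\|_{H^{-s}}^2 .
$$

The density of $h$ in (3.1) is at most $Ce^{-|h|}$, and conditioning on $U_0$ costs a constant factor. Hence the proposition also holds with $u_0\sim\Pi$. Theorem 4.1(i) follows from (4.1), after extending $F$ to an $L$-Lipschitz function on $\mathbb R$.

### A.1 Local Norms

We use the unitary Fourier transform, with $\zeta=(\eta,\tau)$ dual to $(x,t)$. Put

$$
\mathsf w(\zeta):=(1+|\eta|)^{-\alpha}(1+|\tau|)^{-\beta},\qquad \|f\|_X^2:=\int_{\mathbb R^{d+1}}\mathsf w\,|\hat f|^2 .
$$

Fix $\chi\in C_c^\infty((-1,1)^{d+1})$ with $\sum_{\mathbf n\in\mathbb Z^{d+1}}\chi(\cdot-\mathbf n)=1$. Fix $\tilde\chi\in C_c^\infty((-2,2)^{d+1})$ equal to $1$ on $[-1,1]^{d+1}$.

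**Lemma A.2 (Multipliers and localization).**

(a) $\|mf\|_X\le C\|m\|_{C^\theta(\mathbb R^{d+1})}\|f\|_X$.

(b) If $f_{\mathbf n}$ is supported in $\mathbf n+[-1,1]^{d+1}$, then $\|\sum f_{\mathbf n}\|_X^2\le C\sum\|f_{\mathbf n}\|_X^2$ for finite sums.

*Proof.* (a) Take a Schwartz function $\varphi$ that is even in $x$, has integral one, and has spectrum in $[-1,1]^{d+1}$. Put $\varphi_j(x,t)=2^{j(d+2)}\varphi(2^jx,4^jt)$. Taylor's formula in $x$ gives $\|m-m*\varphi_j\|_\infty\le C2^{-j\theta}\|m\|_{C^\theta}$. Thus $m=\sum_{j\ge0}m_j$, where $\|m_j\|_\infty\le C2^{-j\theta}\|m\|_{C^\theta}$ and $m_j$ has spectrum in $[-2^j,2^j]^d\times[-4^j,4^j]$.

Tile frequency space by translates $J$ of this box, and split $f=\sum f_J$ accordingly. The spectrum of $m_jf_J$ lies in the doubled box $2J$. The doubled boxes have bounded overlap, and $\sup_{2J}\mathsf w\le C2^{j(\alpha+2\beta)}\inf_J\mathsf w$. Therefore
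$$
\|m_jf\|_X^2\le C2^{j(\alpha+2\beta-2\theta)}\|m\|_{C^\theta}^2\|f\|_X^2 .
$$
Take square roots and sum over $j$.

(b) We may assume that all indices are congruent modulo $4$. For arbitrary signs $\epsilon_{\mathbf n}$,
$$
\sum f_{\mathbf n}=\Big(\sum\epsilon_{\mathbf n}\tilde\chi(\cdot-\mathbf n)\Big)\Big(\sum\epsilon_{\mathbf n}f_{\mathbf n}\Big).
$$
Apply (a), square, and average over the signs. ∎

For $z_0\in\mathbb R^{d+1}$ and $0<r\le1/2$, let $B=\{z\in[-2,2]^{d+1}:z_0+rz\in\Sigma\}$. We call $z_0+rB$ the *window*. Space and time are scaled equally here. Define

$$
\|f\|_{z_0,r}:=\|\chi\cdot(\mathbf 1_\Sigma f)(z_0+r\,\cdot)\|_X,\qquad [m]_{z_0,r}:=\|m(z_0+r\,\cdot)\|_{C^\theta(B)} .
$$

Empty windows have zero norm and will be ignored. Extend a function on $B$ constantly in time beyond the two ends of $B$, and multiply it by $\tilde\chi$. Lemma A.2(a) then gives

$$
\|mf\|_{z_0,r}\le C[m]_{z_0,r}\|f\|_{z_0,r}. \tag{A.1}
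$$

**Lemma A.3 (Duhamel estimate).** There is a finite set $Z$ such that $\|\mathcal Kf\|_{L^2(Q_T)}\le C\sum_{z_0\in Z}\|f\|_{z_0,1/2}$ for all $f\in L^2(Q_T)$.

*Proof.* Let $\|\varphi\|_{L^2(Q_T)}=1$, and extend $\varphi$ by zero in time. Put $\psi(t)=\int_t^\infty e^{(t'-t)\Delta}\varphi(t')\,dt'$. The energy estimate bounds $\psi,\nabla\psi,\nabla^2\psi,\partial_t\psi$ in $L^2(\mathbb T^d\times(-2,2))$. Choose $b\in C_c^\infty(\mathbb R^d\times(-2,2))$ whose spatial periodization equals $1$ on $\Sigma$. Then
$$
\int_{Q_T}\varphi\,\mathcal Kf=\int_{\mathbb R^{d+1}}b\psi\,\mathbf 1_\Sigma f .
$$
Since $\alpha+2\beta\le4$, we have $\mathsf w^{-1}\le C(1+|\eta|^2+|\tau|)^2$, so $\int\mathsf w^{-1}|\widehat{b\psi}|^2\le C$. Insert the partition $\sum\chi(2z-\mathbf n)$. Apply Cauchy–Schwarz in frequency to the finitely many terms that meet the support of $b$. ∎

**Lemma A.4 (Perturbing the argument).** Let $g\in L^2(\mathbb R)$ have spectrum in $[\omega-\lambda,\omega+\lambda]$. Let $U,W$ be real continuous functions on $\Sigma$ with $[\lambda W]_{z_0,r}\le C_1$. Then, with $C$ depending on $C_1$,
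$$
\|g(U+W)\|_{z_0,r}^2\le C\int_{\mathbb R}\|e^{i\omega W}g(U+y/\lambda)\|_{z_0,r}^2\,\frac{dy}{1+y^2}.
$$

*Proof.* Choose a Schwartz function $\phi$ with $\int\phi(y)e^{-iy\omega'}dy=1$ for $|\omega'|\le1$. Convolution with $e^{i\omega y}\lambda\phi(\lambda y)$ reproduces $g$. Hence
$$
g(U+W)=\int g(U+y/\lambda)\,e^{i\omega(W-y/\lambda)}\,\phi(\lambda W-y)\,dy .
$$
The chain rule gives $[\phi(\lambda W-y)]_{z_0,r}\le C(1+y^2)^{-1}$. Apply Minkowski's inequality, (A.1), and Cauchy–Schwarz. ∎

### A.2 Differences of Solutions

Let $p$ be the heat kernel on $\mathbb R^{d+1}$, equal to zero for $t\le0$. The bounds $\|\nabla^jp(\cdot,t)\|_{L^1}\le C_dt^{-j/2}$, $j\le2$, give the standard estimate

$$
\|p*f\|_{C^\theta(\mathbb R^{d+1})}\le C\|f\|_\infty\quad\text{if } f=0\text{ for }|t|>1. \tag{A.2}
$$

Using (A.2) with exponent $3/2$ after rescaling $T$ to $1$, we also obtain

$$
|\mathcal Kf(z)-\mathcal Kf(z')|\le C_d\sqrt T\,\|f\|_\infty\big(|x-x'|+|t-t'|^{1/2}\big)\quad\text{on }\Sigma. \tag{A.3}
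$$

The next lemma is what allows $F$ to be merely Lipschitz. A difference of solutions has extra regularity at any point where it vanishes.

**Lemma A.5 (Expansion at a zero).** Let $W=u_{h'}-u_h$.

(a) $\|W\|_\infty\le\frac32\|h'-h\|_\infty$ and $\|W\|_{C^\theta(\Sigma)}\le C|h'-h|$. If $h'-h$ is a constant $b$, then $|W-b|\le|b|/2$.

(b) Suppose that $W(\bar z)=0$ for some $\bar z\in\Sigma$. Then $W$ is differentiable at $\bar z$ relative to $\Sigma$, and
$$
|\nabla_zW(\bar z)-\nabla_zS(h'-h)(\bar z)|\le C_dL\sqrt T\,|h'-h|. \tag{A.4}
$$
For every window containing $\bar z$,
$$
[\,W-\nabla_zW(\bar z)\cdot(z-\bar z)\,]_{z_0,r}\le Cr^{3/2}|h'-h|. \tag{A.5}
$$

*Proof.* We have $W=S(h'-h)+\mathcal Kf$ with $|f|\le L|W|$. Part (a) follows from $LT\le1/3$ and (A.2).

For (b), divide $W$, $f$, and $h'-h$ by $|h'-h|$. Put $\varrho(z)=|x-\bar x|+|t-\bar t|^{1/2}$. Since $W(\bar z)=0$ and $L\sqrt T\le1$, estimate (A.3) gives $|f|\le C_dL\min\{1,\varrho\}$.

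Extend $f$ by zero outside $\Sigma$. Let $f_0$ be its restriction to $\{\varrho>1/2\}$, and for $j\ge1$ let $f_j$ be its restriction to $\{2^{-j-1}<\varrho\le2^{-j}\}$. Put $w_j=p*f_j$. The function
$$
8^jw_j(\bar x+2^{-j}x,\ \bar t+4^{-j}t)
$$
is the heat potential of a uniformly bounded source. This source vanishes for $|t|>1$ and for $|x|+|t|^{1/2}\le1/2$. The function is therefore bounded in $C^\theta(\mathbb R^{d+1})$. Its space-time derivatives of order at most two are bounded on $\{|x|+|t|^{1/2}\le1/4\}$.

Let $A_j$ be the affine Taylor polynomial of $w_j$ at $\bar z$. We have $|A_j(\bar z)|\le C8^{-j}$ and $|\nabla_zA_j|\le C2^{-j}$. On the window, $\varrho\le C\sqrt r$. There are two cases, with $c$ a small constant.

- If $4^jr\le c$, then $|\nabla_z^2w_j|\le C2^j$ on the window. Hence $[w_j-A_j]_{z_0,r}\le C2^jr^2$.
- If $4^jr>c$, the $C^\theta$ bound gives $[w_j]_{z_0,r}\le C8^{-j}(1+4^jr)\le C2^{-j}r$. The same bound holds for $[A_j]_{z_0,r}$.

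Summing the two geometric series gives $\sum_j[w_j-A_j]_{z_0,r}\le Cr^{3/2}$. The smooth term $S(h'-h)$ has a Taylor remainder of size $Cr^2$. The affine function $\sum A_j$ does not depend on the window, so we obtain both differentiability and (A.5). Finally,
$$
\sum_j|\nabla_zA_j|\le C_dL\int_0^T\!\!\int_{\mathbb R^d}|\nabla_zp(x,t)|\,(|x|+\sqrt t)\,dx\,dt\le C_dL\sqrt T,
$$
which proves (A.4). ∎

Given $\bar z\in\Sigma$, write $h\in\mathcal V$ uniquely as

$$
h=b+\sum_{i=1}^d\xi_i\sin(x_i-\bar x_i)+\xi_{d+1}\big(1-\cos(x_1-\bar x_1)\big)+\sum_{i=2}^d\xi_i'\big(1-\cos(x_i-\bar x_i)\big).
$$

By Lemma A.5(a), the value $a=u_h(\bar z)$ is Lipschitz in $h$, and its difference quotients in $b$ lie in $[1/2,3/2]$. Thus $(a,\xi,\xi')$ are global bi-Lipschitz coordinates on $\mathcal V$, with constants depending only on $d$. Let $h\oplus(y,\xi)$ be the point obtained by adding $(y,\xi,0)$ in these coordinates.

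**Lemma A.6 (Varying the value and the gradient).** If $c_d$ is small enough, the following hold.

(a) The random variable $u_h(\bar z)$ has density at most $C$.

(b) For measurable $\Phi\ge0$ and $|(y,\xi)|\le1$, we have $\mathbb E\,\Phi(h)\le C\,\mathbb E\,\Phi(h\oplus(y,\xi))$.

(c) The map $D_h(\xi):=\nabla_z(u_{h\oplus(0,\xi)}-u_h)(\bar z)$ is bi-Lipschitz on $\mathbb R^{d+1}$, uniformly in $h$ and $\bar z$, and $D_h(0)=0$.

*Proof.* In the new coordinates the density is at most $Ce^{-c|(\xi,\xi')|}$, which gives (a). The map $h\mapsto h\oplus(y,\xi)$ is a bi-Lipschitz bijection that moves points by at most $C$. It changes both volume and $e^{-|h|}$ by bounded factors, which gives (b).

For (c), the difference $u_{h\oplus(0,\xi)}-u_{h\oplus(0,\tilde\xi)}$ vanishes at $\bar z$. The linear heat flow of its initial datum has space-time gradient $e^{-\bar t}(\xi-\tilde\xi)$ at $\bar z$. By (A.4),
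$$
|D_h(\xi)-D_h(\tilde\xi)-e^{-\bar t}(\xi-\tilde\xi)|\le C_dL\sqrt T\,|\xi-\tilde\xi| .
$$
Since $\bar t\le1$, it suffices to fix $c_d\le1/3$ with $C_dc_d\le1/(2e)$. ∎

### A.3 Induction on Scales

Fix $k\ge2$. For $1/k\le r\le1/2$, define

$$
\mathcal E(r):=\sup\Big\{\mathbb E\|g(u_h)\|_{z_0,r}^2:\ z_0\in\mathbb R^{d+1},\ \|g\|_{L^2}\le1,\ \operatorname{supp}\hat g\subset\{k\le|\omega|\le2k\}\Big\}.
$$

Here $g$ may be complex, and the class of admissible $g$ is invariant under translation. Since $\mathsf w\le1$, Lemma A.6(a) gives

$$
\mathbb E\|g(u_h)\|_{z_0,r}^2\le C\|g\|_{L^2}^2\quad\text{for all }g\in L^2(\mathbb R). \tag{A.6}
$$

In particular, $\mathcal E(r)\le C$.

**Lemma A.7 (One step).** Let $r'=\max\{r^{3/2},1/k\}$. Then $\mathcal E(r)\le C(r'/r)^{\alpha+\beta}\mathcal E(r')$, with $C$ independent of $k$ and $r$.

*Proof.* Fix an admissible $g$ and a window, and choose $\bar z$ in the window. We omit the subscripts $z_0,r$. Put $\lambda=k\sqrt r\ge1$ and $K=r/r'\ge1$. Split $g=\sum_jg_j$ by restricting $\hat g$ to the intervals $[j\lambda,(j+1)\lambda)$.

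**Step 1: Varying the value separates the bands.** We show that

$$
\mathbb E\|g(u_h)\|^2\le C\sum_j\ \sup_{y\in\mathbb R}\mathbb E\|g_j(u_h+y)\|^2. \tag{A.7}
$$

For $|y|\le1/\lambda$, write $u_{h\oplus(y,0)}=u_h+y+W_1$. Then $W_1(\bar z)=0$, and Lemma A.5(a) gives $[W_1]\le C|y|r^{\theta/2}\le C/k$. Apply Lemma A.6(b) and average over $y$. Then apply Lemma A.4 with center $0$ and half-width $2k$. We obtain

$$
\mathbb E\|g(u_h)\|^2\le C\int_{\mathbb R}\mathbb E\Big[\lambda\int_{|y|\le1/\lambda}\Big\|g\Big(u_h+y+\frac{y'}{2k}\Big)\Big\|^2dy\Big]\frac{dy'}{1+y'^2}.
$$

Choose a Schwartz function $\psi$ with $|\psi|\ge1$ on $[-1,1]$ and spectrum in $[-1,1]$. For a fixed real function $U$, the Hilbert-space-valued map $y\mapsto\psi(\lambda y)g_j(U+y)$ has spectrum in $[(j-1)\lambda,(j+2)\lambda]$. These intervals have bounded overlap. By Plancherel's theorem,

$$
\int_{|y|\le1/\lambda}\|g(U+y)\|^2dy\le C\sum_j\int_{\mathbb R}|\psi(\lambda y)|^2\|g_j(U+y)\|^2dy .
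$$

Taking $U=u_h+y'/(2k)$ and integrating proves (A.7).

**Step 2: Varying the gradient spreads the spectrum.** Let $G\neq0$ be a translate of some $g_j$. Pick $\omega$ in its spectrum. Then $k\le|\omega|\le2k$, and the spectrum lies in $[\omega-\lambda,\omega+\lambda]$.

For $|\xi|\le1/(kr')\le1$, the difference $W=u_{h\oplus(0,\xi)}-u_h$ vanishes at $\bar z$. Write $W=D_h(\xi)\cdot(z-\bar z)+W_2$. By (A.5) and Lemma A.6(c),

$$
[\omega W_2]\le Ck|\xi|r^{3/2}\le C,\qquad [\lambda W]\le C\lambda|\xi|r\le C,
$$

because $r^{3/2}\le r'$. In particular, $[e^{i\omega W_2}]\le C$. Put

$$
f_y:=\chi\cdot\big(\mathbf 1_\Sigma\,G(u_h+y/\lambda)\big)(z_0+r\,\cdot),
$$

which does not depend on $\xi$. The factor $e^{i\omega D_h(\xi)\cdot z}$ translates the Fourier transform. Hence Lemma A.4 and (A.1) give

$$
\|G(u_{h\oplus(0,\xi)})\|^2\le C\iint\mathsf w\big(\zeta+r\omega D_h(\xi)\big)\,|\hat f_y(\zeta)|^2\,d\zeta\,\frac{dy}{1+y^2}.
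$$

Let $\xi$ be uniform on the ball of radius $1/(kr')$. By Lemma A.6(c), the vector $r\omega D_h(\xi)$ has length at most $CK$ and density at most $CK^{-d-1}$. Since $\alpha<d$ and $\beta<1$,

$$
K^{-d-1}\int_{|\zeta'|\le CK}\mathsf w(\zeta+\zeta')\,d\zeta'\le C(K+|\eta|)^{-\alpha}(K+|\tau|)^{-\beta}=CK^{-\alpha-\beta}\mathsf w(\zeta/K).
$$

Averaging over $\xi$ and using Lemma A.6(b), we get

$$
\mathbb E\|G(u_h)\|^2\le CK^{-\alpha-\beta}\sup_y\,\mathbb E\int\mathsf w(\zeta/K)|\hat f_y(\zeta)|^2d\zeta. \tag{A.8}
$$

**Step 3: Passing to smaller windows.** The last integral equals $K^{-d-1}\|f_y(\cdot/K)\|_X^2$. The cutoff $\chi(\cdot/K)$ is bounded in $C^\theta$. By both parts of Lemma A.2,

$$
\|f_y(\cdot/K)\|_X^2\le C\sum_{|\mathbf n|\le CK}\|G(u_h+y/\lambda)\|_{z_0+r'\mathbf n,\,r'}^2 .
$$

There are at most $CK^{d+1}$ terms, and each has expectation at most $\mathcal E(r')\|G\|_{L^2}^2$. Thus (A.8) becomes

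$$
\mathbb E\|G(u_h)\|^2\le CK^{-\alpha-\beta}\mathcal E(r')\|G\|_{L^2}^2 .
$$

Insert this in (A.7) and use $\sum_j\|g_j\|_{L^2}^2\le1$. ∎

*Proof of Proposition A.1.* Starting from $r=1/2$, the map $r\mapsto r'$ reaches $1/k$ in at most $C\log(2+\log k)$ steps. Each step costs one constant, and the ratios $r'/r$ telescope. Hence

$$
\mathcal E(1/2)\le C(2+\log k)^Ck^{-\alpha-\beta}.
$$

Split $g\in L^2$ into the part with $|\omega|<2$ and the parts with $2^j\le|\omega|<2^{j+1}$, $j\ge1$. Estimate (A.6) handles the first part and justifies the expansion. The $j$-th part has $L^2$ norm at most $C2^{js}\|g\|_{H^{-s}}$. Since $\alpha+\beta>2s$,

$$
\big(\mathbb E\|g(u_h)\|_{z_0,1/2}^2\big)^{1/2}\le C\sum_{j\ge0}(2+j)^C2^{j(s-(\alpha+\beta)/2)}\|g\|_{H^{-s}}\le C\|g\|_{H^{-s}} .
$$

Lemma A.3 and (A.1) finish the proof. ∎

## Appendix B. Lower Bounds: Proof of Theorem 4.1(ii) and a Packing

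**Lemma B.1 (Linear heat flow).** There are $a_0\in(0,M)$ and $\omega_0,c>0$ such that, for all $g\in C_c^\infty((0,a_0))$,
$$
\|\mathcal K[g\circ S]\|_\Pi^2\ge c\int_{|\omega|\ge\omega_0}|\omega|^{-2\kappa}|\hat g(\omega)|^2d\omega .
$$

*Proof.* The components of $\Theta(z)=e^{-t}(\sin x_1,\dots,\sin x_d,\cos x_1)$ solve the heat equation, and $\Theta$ is a diffeomorphism near $(0,T/2)$. Fix a nonzero smooth cutoff $\chi_0$ with compact support in that neighborhood and in $(-\pi,\pi)^d\times(0,T)$.

**Step 1: Reduction to Fourier space.** If $w=\mathcal Kf$, then
$$
\chi_0f=(\partial_t-\Delta)(\chi_0w)+2\operatorname{div}(w\nabla\chi_0)-(\partial_t\chi_0+\Delta\chi_0)w .
$$
Consequently,
$$
\|\mathcal Kf\|_{L^2(Q_T)}^2\ge c\int\frac{|\widehat{\chi_0f}(\zeta)|^2}{(1+|\eta|^2+|\tau|)^2}\,d\zeta. \tag{B.1}
$$

**Step 2: Small initial data.** Rewrite (3.1) as $u_0=b+\xi\cdot\Theta(\cdot,0)+v'$, where $v'$ includes $v$ and the terms of $h$ in $\cos x_2,\dots,\cos x_d$. Put $V=Sv'$.

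There is $C_0$ such that $|\xi|\le a_0$ and $\|v'\|_{H^{s_0}}\le a_0$ imply $|\xi\cdot\Theta+V|\le C_0a_0$. For such data, $g(Su_0)$ vanishes identically unless $|b|\le(C_0+1)a_0$. Choose $a_0$ so small that all data satisfying these three bounds lie in $U_0$.

Let $a_1\in(0,a_0]$ be fixed below. The density of $h$ is bounded below on bounded sets, and $v$ charges every ball about $0$. Hence

$$
\|\mathcal K[g\circ S]\|_\Pi^2\ge c\inf_{\|v'\|_{H^{s_0}}\le a_1}\int_{|\xi|\le a_0}\int_{\mathbb R}\|\mathcal K[g(b+\xi\cdot\Theta+V)]\|_{L^2(Q_T)}^2\,db\,d\xi .
$$

By (B.1) and Plancherel's theorem in $b$, the double integral is at least

$$
c\iint\frac{|\hat g(\omega)|^2}{(1+|\eta|^2+|\tau|)^2}\int_{|\xi|\le a_0}|I|^2\,d\xi\,d\zeta\,d\omega,\qquad I:=\int\chi_0\,e^{-i\zeta\cdot z+i\omega V+i\omega\xi\cdot\Theta}\,dz .
$$

**Step 3: Integration in $\xi$.** The substitution $y=\Theta(z)$ gives $I=\int A(y)e^{i\omega\xi\cdot y}dy$, where $\|A\|_{L^2}$ is a fixed positive number. Heat smoothing gives $|\nabla_zV|\le Ca_1$ on the support of $\chi_0$. Hence
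$$
\|\nabla_yA\|_{L^2}\le C(1+|\zeta|+a_1|\omega|).
$$
Fix $a_1$ so small that this is at most $\frac12a_0|\omega|\|A\|_{L^2}$ whenever $|\zeta|\le a_1|\omega|$ and $|\omega|\ge\omega_0:=1/a_1$. For these $\zeta$ and $\omega$, at least three quarters of the mass of $|\hat A|^2$ lies in the ball of radius $a_0|\omega|$. Therefore $\int_{|\xi|\le a_0}|I|^2d\xi\ge c|\omega|^{-d-1}$.

It remains to note that, for $\Lambda\ge1$,
$$
\int_{|\zeta|\le\Lambda}\frac{d\zeta}{(1+|\eta|^2+|\tau|)^2}\ge c\max\{1,\ \Lambda^{d/2-1},\ \Lambda^{d-3}\}=c\Lambda^{d+1-2\kappa}.
$$
The three terms come from the unit ball, the region $\{|\eta|\le\sqrt\Lambda/2,\ |\tau|\le\Lambda/2\}$, and the whole ball. Take $\Lambda=a_1|\omega|$. ∎

Fix a nonzero real $\phi\in C_c^\infty((0,1))$. For an integer $m$ and $\nu\in\{-1,0,1\}^m$, put

$$
g_\nu(a):=\sum_{j=0}^{m-1}\nu_j\,\phi'''(ma/a_0-j).
$$

The summands have disjoint supports, as do their first three antiderivatives. Thus $\int|\omega|^{2i}|\hat g_\nu|^2\le C_im^{2i}$ for integers $i\ge-3$, and by interpolation for real $i\ge-3$. In particular,

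$$
\|g_\nu^{(i)}\|_{H^{-s}}\le C_im^{i-s}\qquad(0\le s\le3,\ \ i=0,1,\dots). \tag{B.2}
$$

Suppose that $\nu$ has at least $m/8$ nonzero entries. Then $\|g_\nu\|_{L^2}\ge c$. The bounds for $i=\pm1$ show that half the mass of $|\hat g_\nu|^2$ lies in $\{cm\le|\omega|\le Cm\}$. For large $m$, Lemma B.1 gives

$$
\|\mathcal K[g_\nu\circ S]\|_\Pi\ge cm^{-\kappa}. \tag{B.3}
$$

*Proof of Theorem 4.1(ii).* We may assume that $s\le3$. Take $\nu=(1,\dots,1)$ and $F=m^{-2}g_\nu$, which lies in $\mathcal F$ for large $m$. Since $\mathcal G_0=S$, estimates (4.1), (B.2), and (B.3) give
$$
\|\mathcal G_F-\mathcal G_0\|_\Pi\ge cm^{s-\kappa}\|F\|_{H^{-s}} .
$$
Let $m\to\infty$. ∎

**Lemma B.2 (Packing).** Let $0<\gamma<1$. For all large $m$, there is a subset of $\mathcal F$ with at least $2^{m/8}$ elements whose distinct members $F,\tilde F$ satisfy
$$
\|\mathcal G_F-\mathcal G_{\tilde F}\|_\Pi\ge cm^{-1-\kappa-\gamma},\qquad \|\mathcal G_F-\mathcal G_0\|_\Pi\le Cm^{-1-\kappa},\qquad \|F-\tilde F\|_{L^2}\ge cm^{-1-\gamma}.
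$$

*Proof.* The Varshamov–Gilbert bound [18, Lemma 2.9] provides at least $2^{m/8}$ vectors $\nu\in\{0,1\}^m$ at mutual Hamming distance at least $m/8$. Put $F_\nu=m^{-1-\gamma}g_\nu$, which lies in $\mathcal F$ for large $m$. The third inequality is immediate. The second follows from Theorem 4.1(i) and (B.2) with $s=\kappa-\gamma/2$.

For the first, let $g=g_{\tilde\nu-\nu}$ and write $\mathcal G_{F_\nu}(u_0)=Su_0+w$. By (A.2), $\|w\|_{C^\theta(\Sigma)}\le Cm^{-1-\gamma}$, uniformly in $u_0$. Choose an integer $J$ with $J\gamma\ge3$. Taylor's formula gives
$$
g(Su_0+w)=g(Su_0)+\sum_{i=1}^{J-1}\frac{w^i}{i!}\,g^{(i)}(Su_0)+O(m^{-3}).
$$
By Proposition A.1 with $F=0$, together with (B.2), the image under $\mathcal K$ of the $i$-th term has $\|\cdot\|_\Pi$ norm at most
$$
Cm^{-i(1+\gamma)}m^{i-s}\le Cm^{-\kappa-\gamma/2}.
$$
So (B.3) gives $\|\mathcal K[g\circ\mathcal G_{F_\nu}]\|_\Pi\ge cm^{-\kappa}$ for large $m$. Now apply (4.1). ∎

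## Appendix C. Entropy and Width: Proofs of Theorems 4.2 and 5.1

The first lemma uses the classical extremal argument for Markov's moment problem.

**Lemma C.1 (Moment matching).** For $F\in\mathcal F$ and $m\ge1$, there is $\rho\in\mathcal F_{8m}$ with $\|F-\rho\|_{H^{-s}}\le Cm^{-1-s}$ for all $0\le s\le2$.

*Proof.* Divide $[-M,M]$ into $2m$ equal cells. On a cell $J$, the set
$$
\Big\{\Big(\int_Jf(a)\,a^i\,da\Big)_{0\le i\le3}:\ |f|\le L\Big\}\subset\mathbb R^4
$$
is compact and convex. Among its points whose first three coordinates equal those of $F'$, take one with the largest fourth coordinate. This is a boundary point, so the corresponding $f$ maximizes $\int_JfP$ for some nonzero polynomial $P$ of degree at most three. Hence $f=L\operatorname{sign}P$ almost everywhere, and $f$ has at most four constant pieces.

Define $f$ in this way on every cell, and put $\rho(a)=\int_0^af$. Then $\rho\in\mathcal F_{8m}$. Let $g=F-\rho$, and let $G$ be its second antiderivative from $-M$. We have $g(0)=0$, and $g'$ has three vanishing moments on each cell. Hence $g$, $G'$, and $G$ vanish at all grid points.

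Since $|g'|\le2L$, it follows that $|g|\le Cm^{-1}$ and $|G|\le Cm^{-3}$. Both functions are supported in $[-M,M]$. Hölder's inequality in frequency gives
$$
\|g\|_{H^{-s}}\le\|g\|_{L^2}^{1-s/2}\|G\|_{L^2}^{s/2}\le Cm^{-1-s}. \qquad∎
$$

Next, $\mathcal F_H$ is parametrized by $H-1$ ordered knots in $[-M,M]$ and $H$ slopes in $[-L,L]$. This parametrization is $CH$-Lipschitz for the supremum norms. Thus $\mathcal F_H$ is compact, and for $0<\varepsilon<1$ it has an $\varepsilon$-net $\mathcal C$ in $L^\infty$ with

$$
\log|\mathcal C|\le CH\log(CH/\varepsilon). \tag{C.1}
$$

The Fejér mean is a contraction on $L^\infty$. The FNO iterates therefore stay in $[-M,M]$, and induction on $\ell$ gives

$$
\|\Gamma_{N,\ell,\rho}(u_0)-\Gamma_{N,\ell,\tilde\rho}(u_0)\|_\infty\le\frac{T}{1-\delta}\|\rho-\tilde\rho\|_\infty. \tag{C.2}
$$

The same bound holds for $\mathcal G_\rho-\mathcal G_{\tilde\rho}$.

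*Proof of Theorem 4.2.* Let $s<\kappa$. Lemma C.1, Theorem 4.1(i), (C.1), and (C.2) give
$$
\log\mathcal N(Cm^{-1-s})\le Cm\log(2m).
$$
Lemma B.2 gives $\log\mathcal N(cm^{-1-\kappa-\gamma})\ge cm$ for large $m$. Since $s<\kappa$ and $\gamma>0$ are arbitrary, the theorem follows. ∎

*Proof of Theorem 5.1.* For $H\ge8$, use Lemma C.1 with $m=\lfloor H/8\rfloor$, Theorem 4.1(i), and (5.1). This proves (5.2), since smaller $H$ only affect the constant. It also proves the upper bound in (5.3).

Fix $\gamma>0$ and put $\varepsilon=H^{-1-\kappa-\gamma}$. Suppose that the left side of (5.3) is less than $\varepsilon^2$. For some $N,\ell$, every $\mathcal G_F$ is then within $\varepsilon$ of the FNO class. By (C.1) and (C.2), $\log\mathcal N(2\varepsilon)\le CH\log(2H)$. For large $H$, this contradicts Theorem 4.2. ∎

## Appendix D. Generalization Error Bounds: Proof of Theorem 6.1

**Upper bound.** For $\rho\in\mathcal F_H$, put $D_\rho=\Gamma_{N,\ell,\rho}-\mathcal G_F$, so that $|D_\rho|\le2M$. Define

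$$
Z_i(\rho):=\frac1q\sum_{j=1}^q\Big(D_\rho(u_{0,i})(z_{i,j})^2-2\sigma e_{i,j}D_\rho(u_{0,i})(z_{i,j})\Big).
$$

The empirical minimizer $\hat\rho$ minimizes $\bar Z=n^{-1}\sum_iZ_i$. The $Z_i(\rho)$ are independent with mean $\|D_\rho\|_\Pi^2$. By Jensen's inequality,

$$
\mathbb E|Z_i(\rho)|^j\le j!\,C^j\|D_\rho\|_\Pi^2\qquad(j\ge2).
$$

Let $\mathcal C$ be a $1/n$-net as in (C.1). Apply Bernstein's inequality under these moment bounds [4, Theorem 2.10], and take a union bound. For every $y>0$, with probability at least $1-2e^{-y}$,

$$
\big|\bar Z(\rho)-\|D_\rho\|_\Pi^2\big|\le\tfrac12\|D_\rho\|_\Pi^2+C\,\frac{y+\log|\mathcal C|}{n}\qquad\text{for all }\rho\in\mathcal C .
$$

By (C.2), moving to the nearest net point changes $\bar Z$ and $\|D_\rho\|_\Pi^2$ by at most $Cn^{-1}(1+(nq)^{-1}\sum|e_{i,j}|)$. Use the minimality of $\hat\rho$ and integrate the tail bound. This yields

$$
\mathbb E\|D_{\hat\rho}\|_\Pi^2\le3\inf_{\rho\in\mathcal F_H}\|D_\rho\|_\Pi^2+C\,\frac{H\log(2nH)}{n}.
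$$

For the stated $H,N,\ell$, estimate (5.2) bounds the right side by $Cn^{-(2+2s)/(3+2\kappa)}$, for every $s<\kappa$.

**Lower bound.** Take the family of Lemma B.2. The Kullback–Leibler divergence between the sample laws under a member $F$ and under $0$ is

$$
\frac{nq}{2\sigma^2}\|\mathcal G_F-\mathcal G_0\|_\Pi^2\le Cnm^{-2-2\kappa}.
$$

Choose $m=\lceil C_1n^{1/(3+2\kappa)}\rceil$, with $C_1$ so large that this is at most $\frac1{16}\log2^{m/8}$. By Fano's inequality [18, Chapter 2], for large $n$ every test among the members of the family has maximal error probability at least $1/2$.

Apply this to the test that selects the member nearest to $\widehat\Gamma$. The separation in Lemma B.2 gives

$$
\sup_{F\in\mathcal F}\mathbb E\,\mathcal L_F[\widehat\Gamma]\ge cm^{-2-2\kappa-2\gamma}\ge cn^{-\frac{2+2\kappa+2\gamma}{3+2\kappa}}.
$$

Since $\gamma>0$ is arbitrary, Theorem 6.1 follows. Using the $L^2$ separation of the nonlinearities instead proves Remark 6.2. ∎
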